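# The Sample Size of the Lasso for Time Series with β-Mixing Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The lasso guarantees of Wong, Li and Tewari for heavy tailed time series use mixing only through one-dimensional projections of the process. We determine how far they can be improved under that hypothesis. Consider stationary, well-conditioned subweibull$(\gamma_2)$ processes whose projections satisfy $\beta(k)\le 2\exp(-c_0k^{\gamma_1})$, where $0<\gamma_1<1$ and $0<\gamma_2\le2$. Their analysis needs about $s^{1/\gamma_1+2/\gamma_2}$ observations at sparsity $s$. We show that the exact exponent on this class is $2/(1+\gamma_1)$, whatever the value of $\gamma_2$.

Above this sample size, up to logarithms, the lasso attains its usual rate. Below it, there is a subgaussian process in dimension $s$ whose Gram matrix is singular, although each of its projections is exponentially close to Gaussian white noise over the sample. For this process, when $s\log s\lesssim T\lesssim s^{2/(1+\gamma_1)}$, the lasso has error at least of order $(\log s)^{-1/2}$ at every tuning parameter, and no estimator beats $\sqrt{s/T}$ even without noise. For $s^{12}\le p\le\exp(s^b)$, with an explicit $b>0$, the restricted eigenvalue condition has worst-case sample size $(s\log p)^{2/(1+\gamma_1)}$ up to constants.

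## 1 Introduction

Sparse regression is attractive because its sample size can be nearly linear in the sparsity $s$. For time series without a parametric model, the available guarantees are much more demanding. Wong, Li and Tewari [16] study the lasso estimate of the best linear predictor under subweibull$(\gamma_2)$ tails and $\beta$-mixing coefficients of order $\exp(-c_0k^{\gamma_1})$. They obtain the iid error rate, but their restricted eigenvalue (RE) bound requires

$$T\gtrsim (s\log p)^{1/\gamma},\qquad \frac1\gamma=\frac1{\gamma_1}+\frac2{\gamma_2}.$$

Their tail assumption concerns one-dimensional projections. Their mixing assumption is stated for the whole vector, but their proofs apply it only to projections. The results therefore hold whenever every linear combination of the coordinates is mixing.

This distinction matters in high dimensions. Joint $\beta$-mixing with dimension-free constants fails even for $p$ independent AR(1) series [7]. The projection-wise condition holds with such constants for uniformly stable Gaussian vector autoregressions (Example 1).

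We ask what sample size projection-wise mixing requires. For $0<\gamma_1<1$, $0<\gamma_2\le2$ and well-conditioned designs, the answer is governed by

$$\kappa=\frac{2}{1+\gamma_1}\in(1,2).$$

1. The lasso attains its usual error bound once $T\gtrsim s^\kappa$, up to logarithmic factors (Corollary 3).
2. The exponent $\kappa$ cannot be lowered, even for subgaussian data with $p=s$ (Theorem 7). In that dimension, the noiseless minimax squared error is of order $s/T$ for $s\le T\le cs^\kappa$, and is stretched-exponentially small for $T\ge Cs^\kappa$ (Corollary 8).
3. For $s^{12}\le p\le\exp(s^b)$, the RE threshold is $(s\log p)^\kappa$ up to constants (Proposition 1 and Theorem 9).

For example, at $\gamma_1=1/2$ and $\gamma_2=1$ the exponent falls from $4$ to $4/3$ and can fall no further. The lower bounds concern projection-wise mixing. They do not apply to the smaller class that is jointly $\beta$-mixing with dimension-free constants (Remark 2).

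### 1.1 Related Work on High Dimensional Time Series

Basu and Michailidis [2] obtain nearly linear sample sizes for stable Gaussian processes. Halder and Michailidis [6] treat linear processes with independent subweibull innovations, where their RE sample size has exponent $2/\gamma_2$. Both use structure that mixing does not provide.

Without such structure, entrywise control of the Gram matrix gives RE from about $s^2$ observations [14]. Since $1/\gamma>2$ in our range, the best exponent we know of in earlier work on this class is $2$. We know of no earlier superlinear lower bound for it.

Several of our tools have precedents.

- Passing from low to high sparsity is the idea behind the certification algorithm of Koiran and Zouzias [8] and Oliveira's transfer principle [11], which uses Maurey's sampling argument. We make this passage for a majority of time blocks, in the spirit of median-of-means estimation [9].
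- The gaps in our blocking lemma follow the Cantor-set construction of Merlevède, Peligrad and Rio [10].
- Our first construction inverts multiplication by a beta variable, as in Williamson [15].
- Our second starts from the negatively spiked Wishart model, which Ding, Kunisky, Wein and Bandeira [5] use to give evidence of computational hardness at the scale $s^2/T$. Cancelling its low-order terms is related to the correction of almost $k$-wise independent laws [1].

### 1.2 Organization of the Paper

Section 2 gives the assumptions and outlines the arguments. Section 3 states the guarantees and Section 4 the lower bounds. The appendices contain the proofs.

## 2 Preliminaries

We observe $(X_t,Y_t)\in\mathbb R^p\times\mathbb R^q$ for $1\le t\le T$, stacked as the rows of $\mathbf X$ and $\mathbf Y$. The target $\Theta^*$ minimizes $\mathbb E\|Y_t-\Theta'X_t\|_2^2$. The lasso is

$$\hat\Theta\in\arg\min_\Theta\ \frac1T\|\mathbf Y-\mathbf X\Theta\|_F^2+\lambda\|\Theta\|_1 .$$

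### 2.1 Notation

Write $\Sigma=\mathbb EX_tX_t'$, $\hat\Gamma=\mathbf X'\mathbf X/T$ and $\mathbf W=\mathbf Y-\mathbf X\Theta^*$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|$ is the operator norm. For vectors, $\|\cdot\|$ is the Euclidean norm. The subweibull norm is

$$\|X\|_{\psi_{\gamma_2}}=\sup_{\|u\|=1}\ \sup_{\omega\ge1}\ \omega^{-1/\gamma_2}(\mathbb E|u'X|^\omega)^{1/\omega}.$$

For a stationary process, $\beta(k)$ is the total variation distance $d_{TV}$ between the joint law of its parts at times $t\le0$ and $t\ge k$ and the product of their laws.

Fix $\gamma_1\in(0,1)$, $\gamma_2\in(0,2]$, $c_0>0$ and $K\ge3$. The constants $c,C>0$ depend only on these four numbers and may change from line to line.

### 2.2 Tail and Mixing Assumptions

**Assumption 1.** The process $(X_t,Y_t)_{t\in\mathbb Z}$ is strictly stationary and centered, and $\Theta^*$ has at most $s\ge1$ nonzero entries. Moreover $\Sigma\succeq I/2$, $\|X_t\|_{\psi_{\gamma_2}}\le K$ and $\|Y_t\|_{\psi_{\gamma_2}}\le K$.

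**Assumption 2 (Projection-wise mixing).** For all $u$ and $w$, the scalar process $(u'X_t+w'Y_t)$ satisfies $\beta(k)\le2\exp(-c_0k^{\gamma_1})$ for every $k\ge1$.

For statements about the design alone, take $Y_t=0$.

**Fact 1.** Let $z_t$ be such a linear combination, with $\|z_t\|_{\psi_{\gamma_2}}\le2K$. Put $D_n=n^{-1}\sum_{t\le n}(z_t^2-\mathbb Ez_t^2)$. Then $\mathbb ED_n^2\le C/n$. For $n\ge5$ and $x\ge\log n$,

$$\mathbb P\Big\{|D_n|>C\big(\sqrt{x/n}+x^{1/\gamma}/n\big)\Big\}\le e^{-x}.$$

The first bound follows from Davydov's inequality $|\mathrm{Cov}(z_0^2,z_k^2)|\le C\beta(k)^{1/2}\|z_0^2\|_{L^4}^2$ [4]. The second follows from the inequality

$$\mathbb P(|D_n|>t)\le ne^{-c(nt)^\gamma}+e^{-cnt^2},\qquad t>C/n,$$

derived in the appendix of [16] from [10, Theorem 1].

### 2.3 From Restricted Eigenvalues to Error Bounds

We say that $\mathrm{RE}(s)$ holds if

$$v'\hat\Gamma v\ge\frac14\|v\|^2-\frac{\|v\|_1^2}{128s}\qquad\text{for all }v\in\mathbb R^p .$$

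**Fact 2.** If $\mathrm{RE}(s)$ holds and $\lambda>0$ satisfies $\lambda\ge4\|\mathbf X'\mathbf W/T\|_\infty$, then $\Delta=\hat\Theta-\Theta^*$ obeys

$$\|\Delta\|_F\le12\lambda\sqrt s,\qquad \|\mathbf X\Delta\|_F^2/T\le18\lambda^2s. \tag{1}$$

This is the standard argument, called the master theorem in [16]. With $S$ the support of $\Theta^*$, optimality gives $\|\mathbf X\Delta\|_F^2/T\le\frac{3\lambda}2\|\Delta_S\|_1-\frac\lambda2\|\Delta_{S^c}\|_1$. Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_F$. Applying $\mathrm{RE}(s)$ to each column bounds the left side below by $\|\Delta\|_F^2/8$, and (1) follows.

### 2.4 Proof Strategies for the Upper and Lower Bounds

The following heuristic explains the exponent. Delete a random direction from a sample in $\mathbb R^s$. A fixed projection then loses a fraction $x/s$ of its variance with probability roughly $e^{-x}$. Sampling fluctuations of the same probability have size $\sqrt{x/T}$. So the projection reveals the deletion only when $x\gtrsim s^2/T$.

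Assumption 2 allows an event of probability about $\exp(-T^{\gamma_1})$ to affect the whole sample. The deletion can therefore be hidden when $s^2/T\gtrsim T^{\gamma_1}$, that is, when $T\lesssim s^\kappa$.

The lower bounds realize this picture. The upper bounds control only about $\exp(cT^{\gamma_1})$ directions, but to high precision on most time blocks, and then transfer that control to all directions. The remaining blocks have positive semidefinite Gram matrices and can be discarded.

## 3 Guarantees under Projection-wise Mixing

**Proposition 1 (RE).** Suppose Assumptions 1–2 hold and $L\ge\log(2pT)$. If

$$T\ge C\big\{(sL)^\kappa+sL^{1/\gamma}\big\},$$

then $\mathrm{RE}(s)$ holds with probability at least $1-2e^{-L}$.

**Proposition 2 (Smallest eigenvalue).** Suppose Assumptions 1–2 hold and $T\ge Cp^\kappa$. Then $\hat\Gamma\succeq I/4$ with probability at least $1-\exp(-cT^{\gamma_1})$.

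### 3.1 Estimation and Prediction Errors

**Corollary 3.** Suppose Assumptions 1–2 hold. Let $L=\log(2pqT)$ and

$$T\ge C\big\{(sL)^\kappa+sL^{1/\gamma}+L^{2/\gamma-1}\big\}.$$

With probability at least $1-3e^{-L}$, the bounds (1) hold for every $\lambda\ge C(1+\|\Theta^*\|)\sqrt{L/T}$.

### 3.2 An Example

**Example 1 (Gaussian VAR).** Let $Z_t=AZ_{t-1}+\mathcal E_t$ be a stationary Gaussian VAR. Suppose $\|A^k\|\le C_A\rho^k$ with $0<\rho<1$, and that the innovation covariance has eigenvalues in $[1/C_A,C_A]$. Put $X_t=Z_t$ and $Y_t=Z_{t+1}$. Constants in this example depend only on $C_A$ and $\rho$.

If $U$ has two orthonormal columns, then $U'Z_t$ has spectral density bounded below and autocovariances $O(\rho^k)$. The canonical correlations $r_i$ between finite parts of its past and future, at distance $k$, therefore satisfy $\sum r_i^2=O(\rho^{2k})$. The mutual information is $-\frac12\sum\log(1-r_i^2)$, so Pinsker's inequality gives $\beta(k)=O(\rho^k)$.

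Each linear combination of $X_t$ and $Y_t$ is a function of two consecutive values of such a process. Thus Assumption 2 holds with $c_0$ independent of $p$. It still holds after omitting any number of variables.

In contrast, take $A=\rho I$ with standard innovations. By the law of large numbers, $Z_0'Z_k/p$ distinguishes the joint law from the product law. The joint coefficient $\beta(k)$ therefore tends to $1$ as $p\to\infty$, for every fixed $k$.

## 4 Lower Bounds under Projection-wise Mixing

Call a random matrix $\Xi$ *admissible* if its rows are exchangeable, $\Xi$ and $-\Xi$ have the same law, and each row has covariance at least $I/2$ and $\psi_2$ norm at most $3$. Define

$$\varepsilon(\Xi)=\sup_{\|u\|=1}d_{TV}\big(\Xi u,\ N(0,I_n)\big),$$

where $n$ is the number of rows.

**Proposition 4 (A singular matrix with nearly Gaussian projections).** Let $s\le n$, let $j$ be an integer with $1\le j\le s^2/(1000n)$, and put $r=2j$. Let $H$ be a uniformly random $n\times s$ matrix with orthonormal columns. Let $\Pi$ be the projection onto a uniformly random $r$-dimensional subspace of $\mathbb R^s$.

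There is a positive random variable $R$ such that, with $R,H,\Pi$ independent,

$$\Xi=\sqrt R\,H(I-\Pi)$$

is admissible and satisfies $\varepsilon(\Xi)\le\exp\{-s^2/(5n)\}$. Its rows have $\psi_2$ norm at most $1$.

**Proposition 5 (A hidden sparse null vector).** Let $s$ exceed an absolute constant, $p\ge s^{12}$, $D=s\log p$ and $n\le D^2$. There is an admissible $n\times p$ matrix $\Xi$ that has a nonzero $s$-sparse null vector with probability at least $0.98$ and satisfies

$$\varepsilon(\Xi)\le\tfrac12\exp\Big(-\min\Big\{\frac D{128},\frac{D^2}{32n}\Big\}\Big).$$

The next lemma turns these matrices into time series.

**Lemma 6.** Let $n=2000T$, and let $\Xi$ be an admissible $n\times p$ matrix with $3\varepsilon(\Xi)\le2\exp(-c_0n^{\gamma_1})$. There is a design $(X_t)$ satisfying Assumptions 1–2 with the following properties.

- The law of $X_t$ is a mixture of $N(0,I)$ and the law of a row of $\Xi$.
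- The law of $\mathbf X$ is at least $0.99$ times the law of the first $T$ rows of $\Xi$.

### 4.1 Estimation Errors

In this subsection $p=s$ and $q=1$, and we write $\theta^*$ for $\Theta^*$.

**Theorem 7.** Let $s\ge C$ and $s\le T\le cs^\kappa$. There is a subgaussian design $(X_t)$ in $\mathbb R^s$ such that

$$Y_t=X_t'\theta^*+\sigma e_t$$

satisfies Assumptions 1–2 whenever $\|\theta^*\|\le1$, $0\le\sigma\le1$, and the $e_t$ are iid $N(0,1)$ and independent of the design. Moreover:

**(a)** With probability at least $0.99$, $\dim\ker\hat\Gamma\ge cs^2/T$.

**(b)** If $\sigma=0$, every estimator $\tilde\theta$, even one that knows the law of the design, satisfies

$$\sup_{\|\theta^*\|=1}\mathbb P\big\{\|\tilde\theta-\theta^*\|\ge c\sqrt{s/T}\big\}\ge0.4.$$

**(c)** Suppose also that $T\ge Cs\log s$, and take $\theta^*=s^{-1/2}\mathbf 1$ and any $\sigma\in[0,1]$. With probability at least $0.9$, every lasso solution for every $\lambda>0$ satisfies

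$$\|\hat\theta-\theta^*\|\ge c/\sqrt{\log s}.$$

Part (c) holds simultaneously in $\lambda$, so it covers data-driven tuning. Take $T=\lceil s^a\rceil$ with $1<a<\kappa$. The usual bound $\sqrt{s\log s/T}$ is then polynomially small, whereas the actual error is at least $c/\sqrt{\log s}$. Hence Corollary 3 is false with any smaller exponent of $s$, whatever logarithmic factors are added.

**Corollary 8 (Transition in the noiseless problem).** For $s\ge C$, let $\mathcal R(s,T)=\inf_{\tilde\theta}\sup\mathbb E\|\tilde\theta-\theta^*\|^2$. The supremum is over designs in $\mathbb R^s$ satisfying Assumptions 1–2 and over $\|\theta^*\|\le1$, with $Y_t=X_t'\theta^*$. Then

$$\mathcal R(s,T)\asymp \frac sT\quad\text{if } s\le T\le cs^\kappa,\qquad\qquad \mathcal R(s,T)\le e^{-cT^{\gamma_1}}\quad\text{if } T\ge Cs^\kappa .$$

### 4.2 Restricted Eigenvalues

**Theorem 9.** Let $s\ge C$, $p\ge s^{12}$ and $T\le c(s\log p)^\kappa$. There is a subgaussian design satisfying Assumptions 1–2 for which $\mathbf X$ has a nonzero $s$-sparse null vector with probability at least $0.97$. On that event $\mathrm{RE}(s)$ fails.

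Put $b=(\kappa-1)/(1/\gamma-\kappa)$. If $\log p\le s^b$, then $s(\log p)^{1/\gamma}\le(s\log p)^\kappa$. Proposition 1 and Theorem 9 therefore match up to constants for $s^{12}\le p\le\exp(s^b)$.

**Remark 1.** For the lasso itself we determine the exponent of $s$, but not the logarithmic factors. We also do not claim that the term $sL^{1/\gamma}$ in Proposition 1 is necessary.

**Remark 2.** Suppose a subgaussian design is jointly $\beta$-mixing at the same rate, with dimension-free constants. The sample then splits into $O((\log T)^{1/\gamma_1})$ nearly iid subsequences [17]. Applying iid RE bounds [13] to each gives a sample size linear in $s$ up to logarithms. Joint and projection-wise mixing are thus separated by a power of $s$. No argument that uses only the mixing of projections can close this gap.

## References

1. N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88, 2003.
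2. S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 2015.
3. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
4. Yu. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 1968.
5. Y. Ding, D. Kunisky, A. Wein and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.
6. S. Halder and G. Michailidis. Optimal sparse estimation of high dimensional heavy-tailed time series. arXiv:2209.08771.
7. F. Han and W. B. Wu. Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.
8. P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inform. Theory* 60, 2014.
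9. G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47, 2019.
10. F. Merlevède, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151, 2011.
11. R. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
12. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.
13. M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59, 2013.
14. S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3, 2009.
15. R. Williamson. Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23, 1956.
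16. K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for $\beta$-mixing heavy tailed time series. *Ann. Statist.* 48, 2020. arXiv:1708.01505.
17. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

## Appendix A: Proofs of the Guarantees

Throughout this appendix, $\delta=10^{-5}$.

### A.1 Two Lemmas

**Lemma 10.** Let $(z_t)$ be stationary with $\beta(k)\le2\exp(-c_0k^{\gamma_1})$. For $1\le b\le M$, let $E_b$ be an event determined by $\{z_t:(b-1)\ell<t\le b\ell\}$, with $\mathbb P(E_b)\le\pi\le1$. Then

$$\mathbb P\{\text{at least }\delta M\text{ of the }E_b\text{ occur}\}\le6^M\max\big\{\pi^{cM},\,e^{-c(M\ell)^{\gamma_1}}\big\}.$$

*Proof.* Let $F(m)$ be the largest probability of an intersection of $m$ of the events. Among any $2m+g$ of them, the first $m$ and the last $m$ are separated by at least $g$ blocks. Hence

$$F(2m+g)\le F(m)^2+2e^{-c_0(g\ell)^{\gamma_1}}.$$

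For $N=2^h$, define $m_0=1$ and

$$g_i=\lceil N2^{-(h-i)/\gamma_1}\rceil,\qquad m_{i+1}=2m_i+g_i\qquad(0\le i<h).$$

Since $\gamma_1<1$,

$$m_h\le2N+N\sum_{i\ge1}2^{i(1-1/\gamma_1)}=:C_1N.$$

Choose $N$ to be the largest power of two with $C_1N\le\delta M$, or $N=1$ if there is none. Then $m_h\le\lceil\delta M\rceil$ and $\delta M/(2C_1)\le N\le M$.

We have $(g_i\ell)^{\gamma_1}\ge2^i(N\ell)^{\gamma_1}/N$. So $\phi_i=F(m_i)^{2^{-i}}$ satisfies

$$\phi_{i+1}\le3^{2^{-i-1}}\max\big\{\phi_i,\ e^{-c_0(N\ell)^{\gamma_1}/(2N)}\big\}.$$

Iterating gives $F(m_h)\le3^N\max\{\pi^N,e^{-c_0(N\ell)^{\gamma_1}/2}\}$. A union bound over at most $2^M$ index sets completes the proof. ∎

The second lemma is a simple inequality of Hoffmann-Jørgensen type.

**Lemma 11.** Let $S$ be a sum of independent variables, each bounded in absolute value by $B$. If $\mathbb P(|S|>B)\le1/32$, then $|\mathbb ES|\le4B$.

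*Proof.* Let $\tilde S$ be an independent copy and $v=\mathbb E(S-\tilde S)^2$. Then $\mathbb E(S-\tilde S)^4\le3v^2+4B^2v$ and $\mathbb P(|S-\tilde S|>2B)\le1/16$. By Cauchy–Schwarz,

$$v\le4B^2+\tfrac14(3v^2+4B^2v)^{1/2}.$$

If $v\ge4B^2$, the last term is at most $v/2$. In all cases, then, $v\le8B^2$ and $\mathrm{Var}\,S\le4B^2$. If $|\mathbb ES|>4B$, Chebyshev's inequality gives $\mathbb P(|S|\le B)\le4/9$, a contradiction. ∎

### A.2 Proofs of the Eigenvalue Bounds

Given $M\le T/100$, take $M$ consecutive blocks of length $\ell=\lfloor T/M\rfloor$. They cover at least $99\%$ of the sample. Let $\hat\Gamma_b$ be the average of $X_tX_t'$ over block $b$, and put $\Delta_b=\hat\Gamma_b-\Sigma$.

Given a tolerance $\tau$, call $u$ *regular* if $|u'\Delta_bu|>\tau\|u\|^2$ on fewer than $\delta M$ blocks. For fixed $u$, these events depend only on the scalar process $(u'X_t)$, so Lemma 10 applies.

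**Proof of Proposition 1.**

*Step 1: A finite set of directions.* Take

$$M=\min\{s,\lfloor c_2T^{\gamma_1}/L\rfloor\},\qquad \tau=C_2\big(\sqrt{L/\ell}+L^{1/\gamma}/\ell\big),$$

with $c_2$ small and $C_2$ large. The constant in the sample size condition is chosen last. That condition gives $1\le M\le T/100$.

By Fact 1, a fixed direction violates the tolerance on a fixed block with probability at most $e^{-AL}$. Here $A$ can be made as large as needed by increasing $C_2$. Since $T^{\gamma_1}\ge ML/c_2$, Lemma 10 shows that a fixed vector is irregular with probability at most $e^{-3ML}$.

There are at most $(2p+1)^{2M}\le e^{2ML}$ integer vectors with $\ell_1$ norm at most $2M$. So, with probability at least $1-2e^{-L}$, both of the following hold:

- all these integer vectors are regular;
- $\|\Delta_b\|_\infty\le\tau$ for every $b$.

The second statement follows by polarization and a union bound over the blocks and the vectors $e_i\pm e_j$. Fix a sample with both properties.

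*Step 2: Transfer to all directions.* Fix $w$ with $\|w\|_1=1$. Let $\xi$ equal $\mathrm{sign}(w_i)e_i$ with probability $|w_i|$. Let $U$ and $V$ be independent sums of $M$ independent copies of $\xi$. Probabilities in this step refer only to $U$ and $V$. We have

$$\mathbb EU=Mw,\qquad \mathbb E\|U\|^2\le G:=M+M^2\|w\|^2.$$

Both $U+V$ and $U-V$ are regular. By polarization,

$$|U'\Delta_bV|\le\tau(\|U\|^2+\|V\|^2)/2$$

outside a fraction $2\delta$ of the blocks. Put $B=\tau G/\delta$. Markov's inequality gives

$$\frac1M\sum_b\mathbb P(|U'\Delta_bV|>B)\le3\delta.$$

Therefore at least $96\%$ of the blocks satisfy $\mathbb P(|U'\Delta_bV|>B)\le2^{-10}$. Fix one of them.

With probability at least $31/32$ over $V$, the conditional probability of $|U'\Delta_bV|>B$ is at most $1/32$. Given $V$, the variable $U'\Delta_bV$ is a sum of independent terms bounded by $M\tau\le B$. For these $V$, Lemma 11 gives $|Mw'\Delta_bV|\le4B$.

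The variable $Mw'\Delta_bV$ is itself a sum of independent terms bounded by $M\tau$. A second application of Lemma 11 gives $M^2|w'\Delta_bw|\le16B$.

By homogeneity, for every $v$, at least $96\%$ of the blocks satisfy

$$|v'\Delta_bv|\le\frac{16\tau}{\delta}\Big(\|v\|^2+\frac{\|v\|_1^2}M\Big).$$

*Step 3: Choice of sample size.* By the definition of $M$,

$$\tau\le\frac{\tau s}M\le C\Big(\sqrt{\frac{sL}T}+\frac{sL}{T^{1/\kappa}}+\frac{sL^{1/\gamma}}T\Big).$$

The sample size condition makes $16\tau s/(\delta M)\le1/128$. The blocks found in Step 2 then satisfy

$$v'\hat\Gamma_bv\ge0.49\|v\|^2-\|v\|_1^2/(128s).$$

They contain at least $95\%$ of the observations. The other observations contribute nonnegative terms to $v'\hat\Gamma v$, so $\mathrm{RE}(s)$ follows. ∎

**Proof of Proposition 2.** Take $M=\lfloor c_2T^{\gamma_1}\rfloor\ge2$ and $\tau=C_2/\sqrt\ell$, with $c_2$ small and $C_2$ large. The variance bound in Fact 1 and Lemma 10 show that a fixed vector is irregular with probability at most $e^{-4M}$.

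By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-M}$ the set of irregular vectors has standard Gaussian measure at most $e^{-3M}$. Fix such a sample, and any $v$ with $\|v\|^2=M$.

The likelihood ratio of $N(\pm v,I)$ to $N(0,I)$ has second moment $e^M$. By Cauchy–Schwarz, both shifted laws give the irregular set mass at most $e^{-M}$. Since $3e^{-M}+1/2<1$, there is a $g$ with $\|g\|^2\le2p$ such that $g$, $g+v$ and $g-v$ are all regular.

The identity

$$2v'\Delta_bv=(g+v)'\Delta_b(g+v)+(g-v)'\Delta_b(g-v)-2g'\Delta_bg$$

now gives $|v'\Delta_bv|\le\tau(1+4p/M)\|v\|^2$ outside a fraction $3\delta$ of the blocks. Also,

$$\tau(1+4p/M)\le C\big(T^{-(1-\gamma_1)/2}+pT^{-1/\kappa}\big)\le0.1.$$

Discarding the other blocks gives $v'\hat\Gamma v\ge0.99(1-3\delta)(0.4)\|v\|^2\ge\|v\|^2/4$. ∎

### A.3 Proof of Corollary 3

Put $B=1+\|\Theta^*\|$. The normal equations give $\mathbb EX_{ti}W_{tj}=0$, and

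$$X_{ti}W_{tj}=\frac B4\big\{(X_{ti}+W_{tj}/B)^2-(X_{ti}-W_{tj}/B)^2\big\}.$$

Both linear combinations have subweibull norm at most $2K$. Apply Fact 1 with $x=2L$ to these $2pq$ processes. Since $T\ge L^{2/\gamma-1}$, we get $\|\mathbf X'\mathbf W/T\|_\infty\le CB\sqrt{L/T}$ with probability at least $1-e^{-L}$. Proposition 1 and Fact 2 complete the proof. ∎

## Appendix B: Proofs for the Constructions

### B.1 Proof of Proposition 4

Fix a unit vector $u$ and put $a=s/2-j$. The vector $\Xi u$ is rotation invariant with squared norm $RB$, where

$$B=\|(I-\Pi)u\|^2\sim\mathrm{Beta}(a,j).$$

It suffices to make $RB$ nearly $\chi_n^2$.

*Step 1: An exact signed solution.* Let $f$ be the $\chi^2_n$ density, and define on $(0,\infty)$

$$g(x)=\frac{\Gamma(a)}{\Gamma(a+j)}\,x^{a+j-1}\Big(-\frac d{dx}\Big)^j\big[x^{1-a}f(x)\big].$$

The multiplicative convolution of $g$ with the law of $B$ has density

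$$y^{a-1}\int_y^\infty\frac{(x-y)^{j-1}}{(j-1)!}\Big(-\frac d{dx}\Big)^j\big[x^{1-a}f(x)\big]\,dx=f(y), \tag{2}$$

by repeated integration by parts.

Put $\alpha=(n-s)/2$. Since $x^{1-a}f(x)$ is proportional to $x^{\alpha+j}e^{-x/2}$, Rodrigues' formula gives

$$g(x)=f(x)\prod_{i=1}^j\frac{x-x_i}{s-2i},$$

where $x_1/2,\dots,x_j/2$ are the zeros of the Laguerre polynomial $L_j^{(\alpha)}$. Thus $g$ is integrable, and integrating (2) shows that $\int g=1$.

*Step 2: The negative part is small.* By the three-term recurrence, the zeros of $L_j^{(\alpha)}$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $\alpha+2i-1$ for $1\le i\le j$, and its off-diagonal entries are $\sqrt{i(i+\alpha)}$ for $1\le i<j$. Gershgorin's theorem gives

$$|x_i-(n-s)|\le4j+\sqrt{8jn}\le0.1s.$$

Put $y_0=0.9s$. Then $g\ge0$ on $[n-y_0,\infty)$. If $x=n-y$ with $y\ge y_0$, then $|x-x_i|\le y$. Also $s-2i\ge y_0$. With $V=n-\chi_n^2$, it follows that

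$$\epsilon:=\int g_-\le\mathbb E\big[(V/y_0)^j\,\mathbf 1\{V\ge y_0\}\big].$$

Take $t=y_0/(2n)$, so that $t\ge j/y_0$. For $y\ge y_0$ we have $(y/y_0)^j\le e^{t(y-y_0)}$. Moreover $\mathbb Ee^{tV}=e^{tn}(1+2t)^{-n/2}\le e^{nt^2}$. Therefore

$$\epsilon\le e^{-y_0^2/(4n)}\le e^{-s^2/(5n)}.$$

*Step 3: A probability law.* Give $R$ the density $g_+/(1+\epsilon)$. We have $g_+=g+g_-$, and $g_-$ is supported in $[0,n]$. By (2), the law of $\Xi u$ is

$$\frac{N(0,I_n)+\epsilon\nu}{1+\epsilon},$$

where $\nu$ is a rotation invariant probability law on the ball of radius $\sqrt n$. Hence $\varepsilon(\Xi)\le\epsilon$.

Each coordinate of $\Xi u$ has variance at least $1/(1+\epsilon)\ge1/2$. Its absolute moments of order $\omega\ge2$ are at most the Gaussian ones, because $n^{\omega/2}\le\mathbb E(\chi_n^2)^{\omega/2}$. So each row has $\psi_2$ norm at most $1$. Exchangeability and symmetry follow from the invariance of $H$. ∎

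### B.2 Proof of Proposition 5

Put $\eta=1/100$ and

$$m=\Big\lfloor\min\Big\{\frac s{16},\frac{s^2\log p}{4n}\Big\}\Big\rfloor .$$

For $A\subset\{1,\dots,p\}$ with $|A|\le s$, let $\mu_A$ be the law of an $n\times p$ matrix with iid $N(0,I-\mathbf 1_A\mathbf 1_A'/s)$ rows. Let $S$ be a uniformly random $s$-subset and put $\bar\mu=\mathbb E\mu_S$. Under $\mu_S$, the vector $\mathbf 1_S$ is a null vector.

Define the signed measures

$$\nu_J=\sum_{A\subset J}(-1)^{|J\setminus A|}\mu_A,$$

so that $\mu_S=\sum_{J\subset S}\nu_J$. For $|J|=j$, write $\pi_j=\mathbb P(J\subset S)\le(s/p)^j$. Then

$$\bar\mu=(1+h)\mu_\emptyset+\rho,\qquad h=\sum_{j=1}^mh_j,$$

where

$$h_j=\pi_j\sum_{|J|=j}\frac{d\nu_J}{d\mu_\emptyset},\qquad \rho=\sum_{m<|J|\le s}\pi_{|J|}\nu_J .$$

Let $\epsilon=\int(h-\eta)_+\,d\mu_\emptyset$. We give $\Xi$ the law

$$Q=\frac{\bar\mu+(\eta-h)_+\mu_\emptyset}{1+\eta+\epsilon}=\frac{(1+\eta)\mu_\emptyset+\rho+(h-\eta)_+\mu_\emptyset}{1+\eta+\epsilon}. \tag{3}$$

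The first expression shows that $Q\ge0$. The second shows that it has mass one, since $\rho$ has mass zero.

*Step 1: The low-order terms.* Norms in this step are taken under $\mu_\emptyset$. For $x=|A|/s\le1/2$ and $\omega\ge2$, a Gaussian integral gives

$$\Big\|\frac{d\mu_A}{d\mu_\emptyset}\Big\|_\omega^\omega=\big[(1-x)^{\omega-1}(1+(\omega-1)x)\big]^{-n/2}\le e^{n\omega^2x^2/4}.$$

For $1\le j\le m$, take $\omega=2m/j\in[2,s]$. Then $\|d\mu_A/d\mu_\emptyset\|_\omega\le p^{j/8}$ whenever $|A|\le j$.

The function $g_J=d\nu_J/d\mu_\emptyset$ depends only on the columns in $J$. It integrates to zero in each of them, because integrating out column $i$ turns the density of $\mu_A$ into that of $\mu_{A\setminus\{i\}}$.

For $\omega\ge2$ and $\mathbb E[W\mid V]=0$, one has $\|V+W\|_\omega^2\le\|V\|_\omega^2+(\omega-1)\|W\|_\omega^2$ [12]. Split the sum over $J$ according to whether $1\in J$, then whether $2\in J$, and so on. This gives

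$$\Big\|\sum_{|J|=j}g_J\Big\|_\omega^2\le(\omega-1)^j\sum_{|J|=j}\|g_J\|_\omega^2 .$$

Since $p\ge s^{12}$ and $s$ is large,

$$\|h_j\|_\omega\le(s/p)^j(\omega p)^{j/2}2^jp^{j/8}\le(2p^{-1/4})^j\le\eta2^{-j}p^{-j/8}.$$

In particular $\|h\|_2\le\eta$. Using $(y-a)_+\le|y|^\omega/a^{\omega-1}$ for $a>0$, we also get

$$\int(h_j-\eta2^{-j})_+\,d\mu_\emptyset\le\eta2^{-j}p^{-m/4}.$$

Summing over $j$ gives $\epsilon\le\eta p^{-(m+1)/8}$. This also holds for $m=0$, when $\epsilon=0$.

*Step 2: Projections of the remainder.* Fix a unit vector $u$. A superscript $u$ denotes the image of a measure under $\Xi\mapsto\Xi u$, and $|\cdot|_1$ denotes total absolute mass. We have

$$\mu_A^u=\Phi\Big(s^{-1/2}\sum_{i\in A}u_i\Big),\qquad \Phi(x)=N(0,(1-x^2)I_n).$$

Call $J$ *light* if $\sum_{i\in J}|u_i|\le\sqrt s/2$, and *heavy* otherwise.

Let $z\in\mathbb C$ lie within $1/(8n)$ of $[-1/2,1/2]$. Then $w=1-z^2$ satisfies $\mathrm{Re}\,w\ge1/2$ and $|\mathrm{Im}\,w|\le1/(4n)$. The density of $\Phi$ extends analytically to such $z$, with $L^1$ norm $(|w|/\mathrm{Re}\,w)^{n/2}\le2$. Cauchy's formula gives

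$$|\Phi^{(j)}(x)|_1\le2\,j!\,(8n)^j\qquad(|x|\le1/2).$$

For a light $J$ of size $j$, the measure $\nu_J^u$ is a $j$-fold finite difference of $\Phi$ within this interval, with steps $u_i/\sqrt s$. Thus

$$|\nu_J^u|_1\le2\,j!\,(8n/\sqrt s)^j\prod_{i\in J}|u_i|.$$

Since $\sum_{|J|=j}\prod_{i\in J}|u_i|\le p^{j/2}/j!$, the light sets contribute at most

$$2\sum_{j>m}\big(8n\sqrt{s/p}\big)^j\le4p^{-(m+1)/4}$$

to $|\rho^u|_1$. Here we used $n\sqrt s\le p^{5/24}\log^2p$.

For the heavy sets use $|\nu_J|_1\le2^{|J|}$. A set containing a heavy set is heavy, so their contribution is at most $3^s\,\mathbb P(S\text{ is heavy})$.

At most $16s$ coordinates satisfy $|u_i|>1/(4\sqrt s)$. In a heavy $S$, these coordinates contribute more than $\sqrt s/4$ to $\sum_{i\in S}|u_i|$. By Cauchy–Schwarz, $S$ contains more than $s/16$ of them. The heavy contribution is therefore at most

$$3^s(16s^2/p)^{s/16}\le p^{-s/32}\le p^{-(m+1)/4}.$$

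Together with (3), these bounds give

$$d_{TV}\big(Q^u,N(0,I_n)\big)\le\tfrac12|\rho^u|_1+\epsilon\le\tfrac12p^{-(m+1)/8}.$$

The definition of $m$ now yields the claimed bound on $\varepsilon(\Xi)$.

*Step 3: The remaining properties.* We have $Q\ge\bar\mu/1.02$. Hence an $s$-sparse null vector exists with probability at least $0.98$. Since $\|\mathbb E\mathbf 1_S\mathbf 1_S'/s\|=s/p$, each row has covariance at least $(1-s/p)I/1.02\succeq I/2$.

By (3), Cauchy–Schwarz and $\|h\|_2\le\eta$, for every $\omega\ge1$,

$$\mathbb E|(\Xi u)_1|^\omega\le\omega^{\omega/2}+2\eta(2\omega)^{\omega/2}.$$

So each row has $\psi_2$ norm at most $3$. Every term in (3) is invariant under row permutations and under a change of sign. ∎

### B.3 Proof of Lemma 6

Mark each integer independently with probability $1/(200T)$. To each $t$ attach a copy $\Xi^{(t)}$ of $\Xi$ and a vector $G_t\sim N(0,I)$, all independent of each other and of the marks.

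If $(t-n,t]$ contains a mark, let $a(t)$ be the last one, and let $X_t$ be row $t-a(t)+1$ of $\Xi^{(a(t))}$. Otherwise let $X_t=G_t$.

The process is a function of a sliding window of $n$ iid variables. It is therefore strictly stationary, and $\beta(k)=0$ for $k\ge n$. Its marginal law is the stated mixture, which gives Assumption 1.

With probability at least $1-1/200-e^{-9}\ge0.99$, there is no mark in $[2,T]$ and some mark in $[T-n+1,1]$. On this event $\mathbf X$ consists of $T$ consecutive rows of one copy of $\Xi$. Exchangeability gives the claim about its law.

It remains to verify Assumption 2 for $k<n$. Fix a unit vector $u$. Only $\Xi^{(a(0))}$, if $a(0)$ exists, can supply observations at both nonpositive and positive times. Replace $\Xi^{(a(0))}u$ by an independent standard Gaussian vector. This changes the law of $(u'X_t)$ by at most $\varepsilon(\Xi)$ in total variation.

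Given the marks, the past $(t\le0)$ and future $(t\ge1)$ of the modified process are independent. The conditional law of the past depends only on marks at times $t\le0$. The future is iid Gaussian until the first positive mark, so its conditional law depends only on marks at times $t\ge1$. The modified past and future are thus independent.

Comparing the joint law and both marginals with their modified versions gives

$$\beta(k)\le3\varepsilon(\Xi)\le2e^{-c_0n^{\gamma_1}}\le2e^{-c_0k^{\gamma_1}}\qquad(1\le k<n).\qquad∎$$

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 7

Take $n=2000T$, $j=\lfloor s^2/(1000n)\rfloor$ and $r=2j$. If the constant in $T\le cs^\kappa$ is small, then $s^2/n$ exceeds any prescribed multiple of $n^{\gamma_1}$. Hence Proposition 4 and Lemma 6 apply. Moreover $r\asymp s^2/T$, and $r\to\infty$ as $s\to\infty$.

The design has $\psi_2$ norm at most $1$, so $\|Y_t\|_{\psi_2}\le2$. Every linear combination of $X_t$ and $Y_t$ is a projection of $X_t$ plus independent iid noise. Adding such noise does not increase $\beta(k)$, so Assumptions 1–2 hold.

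**Part (a).** The range of $\Pi$ lies in the kernel of $\Xi$, and Lemma 6 gives the claim.

**Part (b).** Draw $\theta^*$ uniformly from the unit sphere, independently of the design. Let $\Pi_0$ be the projection onto $\ker\mathbf X$. Replacing $\theta^*$ by $\theta^*-2\Pi_0\theta^*$ preserves the data, the law of $(\mathbf X,\theta^*)$ and the value of $\|\Pi_0\theta^*\|$. Any estimate is at distance at least $\|\Pi_0\theta^*\|$ from one of these two parameters.

The squared norm of a rank-$r$ projection of a uniform unit vector has mean $r/s$ and variance at most $2r/s^2$. So $\|\Pi_0\theta^*\|^2\ge r/(2s)$ with probability at least $0.99(1-8/r)$. By the reflection symmetry, the estimation error is at least $\sqrt{r/(2s)}$ with at least half of that probability. For large $s$ this exceeds $0.4$.

**Part (c).** By Lemma 6, it suffices to prove the bound with probability $0.95$ when $\mathbf X$ consists of the first $T$ rows of $\Xi$. Write $P=I-\Pi$.

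*Step 1: Four estimates.* For large $s$, the following hold together with probability at least $0.95$:

$$\|\Pi\mathbf 1\|^2\ge r/2, \tag{4}$$

$$\|\Pi_{J:}\|^2\le C(r+|J|\log s)/s\quad\text{for all nonempty }J, \tag{5}$$

$$\|\hat\Gamma-P\|\le C\sqrt{s/T}\le1, \tag{6}$$

$$\|\mathbf X'\mathbf W/T\|_\infty\le1/(6\sqrt s). \tag{7}$$

Here $\Pi_{J:}$ consists of the rows of $\Pi$ indexed by $J$.

Estimate (4) follows from the variance bound used in (b). For the next two, recall that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ [3].

For (5), write $\Pi=G_0(G_0'G_0)^{-1}G_0'$ with $G_0$ an $s\times r$ Gaussian matrix. Then $\|\Pi_{J:}\|\le\|(G_0)_{J:}\|/\sigma_{\min}(G_0)$. The denominator is at least $\sqrt s/2$ with probability tending to one. For the numerator, take $x^2=6|J|\log s$ and use a union bound over $J$.

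For (6), write $H=G(G'G)^{-1/2}$ with $G$ an $n\times s$ Gaussian matrix. Let $G_T$ consist of its first $T$ rows. Then

$$\hat\Gamma=\frac Rn\,P\,(G'G/n)^{-1/2}(G_T'G_T/T)(G'G/n)^{-1/2}P.$$

The product between the two copies of $P$ is $I+O(\sqrt{s/T})$ with probability tending to one. In the notation of Appendix B.1, $RB$ is within $e^{-s^2/(5n)}$ of $\chi_n^2$ in total variation, and $\mathbb E(1-B)=r/s$. Hence

$$|R/n-1|\le C(n^{-1/2}+r/s)\le C\sqrt{s/T}$$

with probability at least $0.99$.

Finally, given a design satisfying (6), each entry of $\mathbf X'\mathbf W/T$ is centered Gaussian with variance at most $2/T$. This gives (7), because $T\ge Cs\log s$.

*Step 2: Many estimated coefficients are nonpositive.* Assume (4)–(7). Fix $\lambda>0$ and a lasso solution, and put $\Delta=\hat\theta-\theta^*$. The optimality conditions are

$$\hat\Gamma\Delta=\mathbf X'\mathbf W/T-\frac\lambda2z,\qquad z\in\partial\|\hat\theta\|_1. \tag{8}$$

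Since $\Pi\mathbf X'=0$, they force $\Pi z=0$.

Let $J=\{i:\hat\theta_i\le0\}$ and $m=|J|$. The vector $\mathbf 1-z$ is supported on $J$ and has entries in $[0,2]$. By (4) and (5),

$$r/2\le\|\Pi(\mathbf 1-z)\|^2\le Cm(r+m\log s)/s.$$

If $m<r$, the right side is at most $Cr(s\log s)/T<r/2$, a contradiction. Hence $m\ge r$, and in particular $s/T\le Cm/s$.

*Step 3: This forces a large error.* Every $i\in J$ has $|\Delta_i|\ge s^{-1/2}$. If $m>s/2$, then $\|\Delta\|\ge2^{-1/2}$ and we are done.

Otherwise $\|z\|\ge\sqrt{s/2}$. By (6)–(8),

$$\frac\lambda2\sqrt{s/2}\le2\|\Delta\|+\frac16 .$$

Substituting this back into (8) gives

$$\|\hat\Gamma\Delta\|_\infty\le\big(\tfrac12+3\|\Delta\|\big)/\sqrt s.$$

Now restrict the identity $\Delta=\hat\Gamma\Delta+(P-\hat\Gamma)\Delta+\Pi\Delta$ to $J$. Using (5), (6) and $m\ge r$, we obtain

$$\sqrt{\frac ms}\le\|\Delta_J\|\le\sqrt{\frac ms}\Big(\frac12+3\|\Delta\|\Big)+C\sqrt{\frac sT}\,\|\Delta\|+C\sqrt{\frac{m\log s}s}\,\|\Delta\|.$$

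Divide by $\sqrt{m/s}$ and use $s/T\le Cm/s$. This gives $\frac12\le C\sqrt{\log s}\,\|\Delta\|$. ∎

### C.2 Proof of Corollary 8

The lower bound follows from Theorem 7(b). For the upper bounds, use the interpolator of minimum Euclidean norm. Its error is the distance from $\theta^*$ to the row space of $\mathbf X$.

The vector $\hat\Gamma\Sigma^{-1}\theta^*$ lies in that space, so the error is at most $\|(\Sigma-\hat\Gamma)\Sigma^{-1}\theta^*\|$. We have $\|\Sigma^{-1}\theta^*\|\le2$. By polarization and Fact 1, each coordinate of $(\Sigma-\hat\Gamma)\Sigma^{-1}\theta^*$ has second moment at most $C/T$. Thus $\mathcal R(s,T)\le Cs/T$.

The error is also at most $1$, and it vanishes when $\hat\Gamma$ is invertible. Proposition 2 gives the bound for $T\ge Cs^\kappa$. ∎

### C.3 Proof of Theorem 9

Put $n=2000T$ and $D=s\log p$, so that $n\le c'D^\kappa$ with $c'=2000c$. We have $\kappa\gamma_1<1$ and $\kappa(1+\gamma_1)=2$. For small $c$ it follows that $n\le D^2$ and

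$$c_0n^{\gamma_1}\le\min\Big\{\frac D{128},\frac{D^2}{32n}\Big\}.$$

Apply Lemma 6 to the matrix of Proposition 5. The resulting $\mathbf X$ has a nonzero $s$-sparse null vector $v$ with probability at least $0.99\cdot0.98>0.97$. Since $\|v\|_1^2\le s\|v\|^2$, this vector violates $\mathrm{RE}(s)$. ∎
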